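# Minimax bounds for estimating long-range correlations from the checkerboard Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can a correlation be estimated from a Gibbs run by someone who knows the neighborhood graph of the target, but not its interactions? We study stationary runs of $n$ checkerboard sweeps. The model consists of the nearest neighbor fields on a continuous state space, with no smoothness assumed, for which functions of one sublattice have integrated autocorrelation time at most $\tau$. For the covariance of two spins at distance $r$, we show that $n$ times the minimax mean squared error is asymptotically $\tau^2/(r-1+2\tau)$, up to a term exponentially small in $r$. An average of lagged cross-covariances attains this value, and no other deterministic sweep order improves on it. The usual empirical estimators lose a factor of order $r$. For several well separated spins the answer is given by a lattice point count. In the limit of independent uniform sites, we obtain the minimax risk for every function of the spins.

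## 1 Introduction

Let $\pi$ be a random field on a finite lattice, and say that we need the covariance of the spins at two distant sites. If $\pi$ has nearest neighbor interactions, it can be simulated by a Gibbs sampler that refreshes the even and the odd sites in turn. The expectation $\pi f$ of a function $f$ is usually approximated by $E_n^0f$, the mean of $f$ over the configurations seen after each of $n$ sweeps. For long-range covariances this works poorly, since the signal decays with distance and the noise does not.

Greenwood, McKeague and Wefelmeyer (1996) improve on $E_n^0f$ with $G_nf$, the mean over all half-sweeps. Their information bound (1998) shows that $G_nf$ is efficient when the joint law of the two sublattices is completely unknown. Further gains are possible if conditional expectations under $\pi$ can be evaluated; see Dellaportas and Kontoyiannis (2012) and Berg et al. (2019). One can also change the sampler, as in the multilevel algorithms of Lüscher and Weisz (2001) and Meyer (2003), or sample so as to exploit a product structure, as in Kuntz et al. (2022).

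Whoever uses the checkerboard sweep, however, already knows one thing about $\pi$: its graph. We ask how much this knowledge is worth. It is known to be worth something. Greenwood et al. (1999) observe that certain configurations assembled from different sweeps have law $\pi$, and they average over these to obtain von Mises type statistics with reduced variance. Our estimators are of their type. As far as we know, no matching lower bound has been given, so it was not known whether some quite different estimator could extract more from the run.

The idea is that influence travels one edge per half-sweep. If two sites are at distance $r$, their values have the correct joint law even when read up to $r$ half-sweeps apart. This gives $r+1$ usable lags. For a set $A$ of $k$ sites it gives $N_A$ usable patterns of lags, where $N_A$ counts the lattice points of a polytope. Assuming only that the sampler mixes in time, we show that the average over these patterns estimates the centered product moment of the spins with asymptotic variance at most about $\tau^k/N_A$, when the sites are well separated.

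Our main result is that, in the minimax sense, *no function of the run does better*. For two sites we identify the minimax risk up to an exponentially small term. The lower bounds are for a continuous state space without smoothness assumptions, and for estimators that see the entire run but do not evaluate the conditional distributions of $\pi$. To prove them we join the sites of $A$ by weakly coupled hidden Ising chains. The score of the resulting model turns out to be a sum over exactly the usable lags.

Section 2 introduces the estimators, and Proposition 1 gives their risk. Section 3 constructs the least favorable fields and derives an information bound. In Section 4, Theorem 1 treats two spins, Theorem 2 several spins, and Theorem 3 arbitrary functions of the spins near independence. Section 5 turns to translation averages and the Ising model.

## 2 The sampler in space and time

In this section we describe the usable lags and compute the risk of averages over them.

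Let $S$ be a finite connected bipartite graph with at least two sites, called even or odd according to their class. Write $r_{st}$ for the graph distance. A *nearest neighbor field* is a law $\pi$ on $V^S$, with $V$ standard Borel, that has a positive density $\prod_{\langle s,t\rangle}\psi_{st}(x_s,x_t)$ with respect to a product measure. The *spin* at $s$ is a function $y_s=y(x_s)$ with values $\pm1$.

At time $m$ the sampler redraws the sites with the parity of $m$, given their neighbors. A *point* is a pair $(s,m)$ of equal parity. Let $X_s(m)$ be the value drawn there, and $Y_s(m)$ its spin. The half-configurations $X(m)$, $m\in\mathbb Z$, form a Markov chain. We always take it to be stationary, so that $(X(m),X(m+1))\sim\pi$. An *estimator* $T_n$ is any function of $X(0),\dots,X(2n)$.

Let $\gamma(\pi)$ be the maximal correlation under $\pi$ between the even and the odd half; see Liu et al. (1994). Fix $\gamma\in(0,1)$ and put
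$$\lambda=\gamma^2,\qquad \tau=\frac{1+\lambda}{1-\lambda}.$$
Assume $\gamma(\pi)\le\gamma$. Each half-sweep contracts centered functions by $\gamma$ in $L_2$. Hence, if $U$ depends on times up to $m$ and $U'$ on times from $m+j$ on,
$$|\operatorname{cov}(U,U')|\le\gamma^j\|U\|_2\|U'\|_2. \tag{2.1}$$
The transition operator from $X(m)$ to $X(m+2)$ is nonnegative definite. So the autocovariances $\rho_s(j)=\operatorname{cov}(Y_s(m),Y_s(m+2j))$ satisfy
$$0\le\rho_s(j)\le\lambda^{|j|},\qquad \sigma_s^2:=\sum_{j\in\mathbb Z}\rho_s(j)\le\tau. \tag{2.2}$$

For nonempty $A\subset S$, call $h\in\mathbb Z^A$ *admissible* if each $(a,h_a)$ is a point and
$$|h_a-h_b|\le r_{ab}\qquad\text{for all }a,b\in A.$$
Let $H_A$ be the set of admissible $h$ with $\min h\in\{0,1\}$. It contains one representative of each class modulo even shifts. Put $N_A=|H_A|$. The next lemma is in essence due to Greenwood et al. (1999).

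**Lemma 1** *If $h$ is admissible, then $X(h)=(X_a(h_a))_{a\in A}$ has the marginal law of $\pi$ on $A$.*

**Proof** The formula $h_s=\min_a(h_a+r_{as})$ extends $h$ admissibly to $S$, so let $A=S$. Then $h$ changes by exactly one along each edge. We use induction on $\max h-\min h$. If this equals one, the claim is stationarity. Otherwise let $m=\max h$, and obtain $h'$ by lowering all values $m$ to $m-2$. The lowered sites have all their neighbors at time $m-1$. Hence $h'$ is admissible and has smaller range, and $X(h)$ arises from $X(h')$ by a Gibbs update of those sites. This update preserves $\pi$. □

Define the distance between points $(s,m)$ and $(t,m')$ as $\max(r_{st},|m-m'|)$. The following lemma adapts the familiar argument that a spectral gap and a finite speed of propagation force correlations to decay; compare Martinelli (1999).

**Lemma 2** *Let $F$ and $F'$ be products of factors $u(X_s(m))$ with $|u|\le1$, with at most $q$ factors in all. If the points of $F$ are at distance at least $\ell$ from those of $F'$, then $|\operatorname{cov}(F,F')|\le Ce^{-c\ell}$, where $C,c>0$ depend only on $\gamma$ and $q$.*

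**Proof** First let $u,u'$ be bounded by one and depend on sets of sites $B,B'$ at distance $j\ge2$. Choose $h$ in $\{0,1\}$ on $B$ and in $\{j-1,j\}$ on $B'$. It is admissible, so Lemma 1 and (2.1) give
$$|\operatorname{cov}_\pi(u,u')|\le\gamma^{j-2}. \tag{2.3}$$

We may assume $\ell\ge4$. Order the points of $F$ and $F'$ by time, and cut wherever successive times differ by more than $\ell/(4q)$. Write $F=\prod F_i$ and $F'=\prod F_i'$ accordingly. By (2.1), each of $EFF'$, $EF$ and $EF'$ factors over the groups, with error at most $q\gamma^{\ell/(4q)}$.

The times in one group lie in an interval $[m,m+\ell/4]$, so the sites of $F_i$ and $F_i'$ are at least $\ell$ apart. Generate the sampler with an independent random input at each point. Then $F_i$ depends only on the coordinates of $X(m)$, and on later inputs, within distance $\ell/4$ of its sites. The same holds for $F_i'$. Thus the two are independent given $X(m)$. By (2.3), their conditional expectations have covariance at most $\gamma^{\ell/2-2}$ in absolute value. □

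For $|A|=k\ge2$, let $r$ and $R$ be the smallest and largest distances between distinct sites of $A$. From now on, $C$ and $c$ are positive constants depending only on $\gamma$ and $k$, not on the graph. Call $a$ *tight* for $h$ if $h_b=h_a+r_{ab}$ for some $b\ne a$. Let $N_A'$ be the number of $h\in H_A$ having a tight site.

**Lemma 3** *We have $\max\{R+1,(r/2)^{k-1}\}\le N_A\le(R+1)^{k-1}$ and $N_A'\le CN_A/r$.*

**Proof** A pair $a,b$ has $r_{ab}+1$ admissible lags, and each extends to $A$. This gives both bounds involving $R$. Every choice of points with times in $[0,r]$ is admissible, which gives the other lower bound.

For the last claim let $r\ge3$ and fix $a_0\in A$. The differences $u_a=h_a-h_{a_0}$ identify $H_A$ with the points of a coset of $2\mathbb Z^{k-1}$ in the unit ball of the norm $\max_{a\ne b}|u_a-u_b|/r_{ab}$. The cubes of side two centered on this coset tile the space, and each has radius at most $2/r$ in this norm. Those centered in the unit ball cover the ball of radius $1-2/r$. Those centered on its boundary lie between the radii $1\pm2/r$. Comparing volumes gives $N_A'/N_A\le((r+2)/(r-2))^{k-1}-1$. □

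We want to estimate the centered product moment
$$\theta_A(\pi)=\pi\prod_{a\in A}(y_a-\pi y_a),$$
which for $k=2$ is the covariance. For real weights $w_h$ with sum one, put
$$T_n^w=\sum_{h\in H_A}\frac{w_h}{n-R}\sum_{i=0}^{n-R-1}\prod_{a\in A}\bigl(Y_a(h_a+2i)-E_n^0y_a\bigr).$$
Write $T_n^{\rm eq}$ for the estimator with equal weights. For $k=2$ it can be computed with a moving sum, at a cost per sweep that does not grow with $r$.

**Proposition 1** *As $n\to\infty$, the risk $nE(T_n^w-\theta_A)^2$ converges, uniformly over the nearest neighbor fields with $\gamma(\pi)\le\gamma$. Its limit differs by at most $C\|w\|_1^2Re^{-cr}$ from*
$$Q(w)=\sum_{h,h'\in H_A}w_hw_{h'}\sum_{i\in\mathbb Z}\prod_{a\in A}\rho_a\Bigl(i+\frac{h_a-h_a'}2\Bigr).$$

**Proof** Put $Z_a=Y_a-\pi y_a$ and $\bar Z_a=E_n^0y_a-\pi y_a$. For $B\subset A$, define $M_B$ like $T_n^w$, but with the product $\prod_{a\in B}Z_a(h_a+2i)$. Then $EM_B=\theta_B$ by Lemma 1, and
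$$T_n^w=\sum_{B\subset A}M_B\prod_{a\notin B}(-\bar Z_a).$$
By (2.1) and the usual fourth moment bound for bounded, geometrically mixing sequences, $\bar Z_a$ and $M_B-\theta_B$ are $O(n^{-1/2})$ in $L_4$, uniformly in $\pi$. Hence
$$T_n^w-\theta_A=M_A-\theta_A-\sum_{a\in A}\theta_{A\setminus\{a\}}\bar Z_a+O_{L_2}(1/n).$$
Uniform convergence of the risk now follows from (2.1). By Lemma 2, $\theta_A$ and all $\theta_{A\setminus\{a\}}$ are $O(e^{-cr})$, so it suffices to treat $M_A$.

With $F_h=\prod_aZ_a(h_a)$, the asymptotic variance of $M_A$ is
$$\sum_{h,h'}w_hw_{h'}\sum_i\operatorname{cov}(F_{h+2i},F_{h'}).$$
Split off one site at a time by Lemma 2. Each covariance then equals the corresponding product of the $\rho_a$, up to $O(e^{-cr})$. Use this for $|i|\le2R$. For $|i|>2R$, both the covariance and the product are $O(\gamma^{|i|})$ by (2.1). □

Since the $\rho_a$ are nonnegative, the matrix of $Q$ has row sums at most $\prod_a\sigma_a^2$. Thus, for equal weights,
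$$Q(w)\le\frac1{N_A}\prod_{a\in A}\sigma_a^2\le\frac{\tau^k}{N_A}. \tag{2.4}$$
The estimators based on $E_n^0$ and $G_n$ put nonnegative weights on at most two elements of $H_A$. For them, the diagonal terms alone give
$$Q(w)\ge\tfrac12\prod_{a\in A}\operatorname{var}_\pi y_a. \tag{2.5}$$

## 3 Fields with hidden wires

In this section we construct finite fields whose spins interact only through hidden variables, and we compute the information carried by the spins. We then show that on a continuous state space the rest of the run can be made uninformative.

Fix $g\in[0,1)$ and a family $\mathcal A$ of nonempty subsets of $S$. The state of a site will be a vector of signs, one of which is its spin $y_s$. The other signs and the interactions are as follows.

* Each spin $y_s$ has a *partner* sign $v_s$, stored at some neighbor of $s$. The two interact through the factor $1+gy_sv_s$.
* Each $A\in\mathcal A$ with $|A|\ge2$ has a *network*, consisting of one *wire* for each pair $\{a,b\}\subset A$. The wire is a shortest path from $a$ to $b$, with a new sign at each of its sites. Consecutive signs $z,z'$ interact through $1+\delta_ezz'$, with a separate coupling $\delta_e$ for each edge of each wire. The *end signs* $z_{ab}$ of this network at $a$ are constrained by
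$$\prod_{b\in A\setminus\{a\}}z_{ab}=y_a.$$
* The network of a singleton $\{a\}\in\mathcal A$ is the factor $1+\delta_ey_a$.

The constraints act within sites, and they leave equally many local states with either spin. Let $\nu_\delta$ be the law proportional to the product of all factors. For $|\delta_e|<1$ it is a nearest neighbor field. Write $\Delta_A$ for the product of the couplings in the network of $A$, and put $y_A=\prod_{a\in A}y_a$. When the hidden signs of a network are summed out, only the terms containing none or all of its edges survive. So the law of the spins is proportional to
$$\prod_{A\in\mathcal A}(1+\Delta_Ay_A). \tag{3.1}$$

Under $\nu_0$ the pairs $(y_s,v_s)$ are independent, and the other signs are uniform given the spins. Hence $\gamma(\nu_0)=g$. The spin trajectories are then independent two-state Markov chains with autocorrelations $\mu^{|j|}$, where $\mu=g^2$. Their scaled innovations
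$$\xi_s(m)=\frac{Y_s(m)-\mu Y_s(m-2)}{1+\mu}$$
are martingale differences with variance $1/\tau_g$, where $\tau_g=(1+\mu)/(1-\mu)$.

For admissible $h$ on $A$, let $\zeta_a(h)=Y_a(h_a)$ if $a$ is tight for $h$, and $\zeta_a(h)=\xi_a(h_a)$ otherwise. Define
$$D_A(m)=\sum_{h\text{ admissible},\ \max h=m}\ \prod_{a\in A}\zeta_a(h). \tag{3.2}$$
Let $p_\delta(m)$ be the conditional probability of the spins $Y(m)$ given $Y(0),\dots,Y(m-1)$, for the sampler of $\nu_\delta$.

**Lemma 4** *(i) The functions $\delta\mapsto\log p_\delta(m)$ are analytic and uniformly bounded on a complex polydisc about $0$ that depends neither on $m$ nor on the spins.*

*(ii) In each monomial of their power series, the couplings of any one network have exponents of the same parity.*

*(iii) For $m>2\operatorname{diam}S+1$, the coefficient of $\Delta_A$ is $D_A(m)$.*

**Proof** (i) We use the filter recursion with complex parameters, in the manner of Han and Marcus (2006). Let $\phi_m$ be the conditional law of $X(m)$ given $Y(0),\dots,Y(m)$. It is obtained from $\phi_{m-1}$ by applying the transition matrix, restricting to the states with spins $Y(m)$, and dividing by the total mass, which is $p_\delta(m)$.

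At $\delta=0$ the resulting probability vector depends only on $Y(m-1)$ and $Y(m)$, and not otherwise on $\phi_{m-1}$. Indeed, the new partners are drawn given the old spins, and the other hidden signs are uniform given the new spins. Moreover, the mass is bounded below over all probability vectors $\phi_{m-1}$.

By compactness there are therefore $\varepsilon>0$ and a polydisc with the following property. If a complex vector $\phi_{m-1}$ on the states with spins $Y(m-1)$ is within $\varepsilon$ of a probability vector, then so is $\phi_m$, and $p_\delta(m)$ is bounded with real part bounded away from zero. After shrinking the polydisc, these conclusions also hold for $m=0$. Induction gives (i).

(ii) Reversing an interior sign of a wire, at all times, reverses the two adjacent couplings. Reversing two end signs $z_{ab},z_{ab'}$ of a network reverses their two couplings. Neither operation affects the spins. So the law of the spin process is unchanged when such a pair of couplings changes sign. These pairs link all couplings of a network, which proves (ii).

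(iii) Set the couplings of the other networks to zero, and calculate modulo the squares $\delta_e^2$. Let $|A|\ge2$; a singleton is treated in the same way, without wires. Let $\Lambda$ be the likelihood ratio of $X(0),\dots,X(m)$ with respect to $\delta=0$. By the symmetry in (ii), the coefficient of $\Delta_A$ in the log-likelihood of the spins equals its coefficient in $E_0(\Lambda\mid Y(0),\dots,Y(m))$.

The times $0$ and $1$ contribute the factor $\prod_e(1+\delta_ezz')$ to $\Lambda$; the normalizing constant is one by (3.1). At each later time, the update of a partner contributes the factor $1$. The update of an interior sign $z$ with neighbors $z',z''$ contributes
$$\frac{(1+\delta'zz')(1+\delta''zz'')}{1+\delta'\delta''z'z''}\equiv1+\delta'zz'+\delta''zz''. \tag{3.3}$$
The update of the spin and the end signs at $a$, with neighboring wire signs $z_b'$, contributes
$$\frac{\prod_b(1+\delta_bz_{ab}z_b')}{1+gv_a\prod_b\delta_bz_b'}\equiv\prod_b(1+\delta_bz_{ab}z_b')-gv_a\prod_b\delta_bz_b'. \tag{3.4}$$
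A term in the coefficient of $\Delta_A$ is thus obtained by placing each edge of the network exactly once, between two consecutive times.

Take the $E_0$-expectation of such a term given all spins and partners. It vanishes unless the two edges at each interior sign use that sign at the same time, and all end signs at $a$ are used at one time $h_a$. Each wire then traces a path in time from $h_a$ to $h_b$, with $r_{ab}$ steps of size $\pm1$. In particular, $h$ is admissible. Since (3.3) has no term in $\delta'\delta''$, the path has no interior peak at a time $\ge2$.

Suppose $\max h=m$. Then $\min h>R+1$, so no path reaches time $0$, and there are no interior peaks at all. For given admissible $h$, each wire therefore has exactly one possible path, which first descends and then ascends. It leaves $a$ upwards precisely when $h_b=h_a+r_{ab}$.

If $a$ is tight, the end signs at $a$ simply multiply to $Y_a(h_a)$. If $a$ is not tight, all edges at $a$ belong to the update at $(a,h_a)$, and (3.4) replaces $Y_a(h_a)$ by $Y_a(h_a)-gv_a(h_a-1)$. Given the spins, the partners of different sites are independent, and
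$$E_0\bigl(v_a(j-1)\mid Y(0),\dots,Y(m)\bigr)=\frac{g\,(Y_a(j)+Y_a(j-2))}{1+g^2},\qquad 2\le j\le m. \tag{3.5}$$
The factor at a site that is not tight thus becomes $\xi_a(h_a)$. So the terms with $\max h=m$ add up to $D_A(m)$.

The remaining terms are exactly those present at horizon $m-1$. By (3.5), their conditional expectations do not change when $Y(m)$ is revealed. Subtracting the two log-likelihoods gives (iii). □

Now let $V=[-1,1]$, with spin $y_s=\operatorname{sign}x_s$. At each site, cut both halves of $V$ into equal cells. Label the cells by the local states with the corresponding spin, giving $M$ cells to each state. Draw a configuration from $\nu_\delta$, and then draw each $x_s$ uniformly from the cells carrying its state. We call the law of $x$ a *lift* of $\nu_\delta$. It is a nearest neighbor field. It has the same spin law and maximal correlation as $\nu_\delta$, and its density relative to the uniform law takes the same values.

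The next proof averages over the labels. For the use of irregular fine structure in lower bounds see Robins and Ritov (1997). The device of hiding one variable inside another is used by Shah and Peters (2020).

**Proposition 2** *Let $\mathcal P$ contain all lifts of $\nu_\delta$ for all sufficiently small $\delta$. Let $\theta(\pi)$ be a polynomial in the probabilities of the spin configurations. Given real numbers $u_A$, let $\dot\theta$ be the derivative of $\theta$ at $\vartheta=0$ along the laws (3.1) with $\Delta_A=\vartheta u_A$. Put*
$$D=\sum_{A\in\mathcal A}u_AD_A,\qquad J=E_0D(m)^2+E_0D(m+1)^2.$$
*If $J>0$, then every sequence of estimators satisfies*
$$\liminf_{n\to\infty}\ \sup_{\pi\in\mathcal P}nE(T_n-\theta(\pi))^2\ge\dot\theta^2/J.$$

**Proof** Distinguish one coupling in each network. Give all other couplings a small value $\eta>0$, and choose the distinguished ones so that $\Delta_A=\vartheta u_A$. Give $\vartheta$ a smooth prior with finite Fisher information $I_0$, supported so close to $0$ that all lifts lie in $\mathcal P$.

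We first reduce to estimators based on the spins. The sampler of a lift is obtained by running the finite sampler and choosing, independently at each point, a uniform position in the cells with the current label. Choose the labeling uniformly at random, and let $M\to\infty$ with $n$ fixed. With probability tending to one, no cell is visited twice at any site. Given this event and the finite run, the visited cells are by symmetry uniform among the sequences of distinct cells with the prescribed signs.

Hence the law of the run converges in total variation, uniformly in $\vartheta$, to that of the spins multiplied by independent uniform magnitudes. We may truncate $T_n$ to the bounded range of $\theta$. It follows that the maximal mean squared error over $\mathcal P$ is at least the Bayes risk for observing the spins alone. By the van Trees inequality (Gill and Levit, 1995), this Bayes risk is at least
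$$\frac{\bigl(E\,\theta'(\vartheta)\bigr)^2}{E\,I_n(\vartheta)+I_0},$$
where $I_n$ is the Fisher information of the spins and the expectations refer to the prior.

Conditional scores are martingale differences, so
$$I_n(\vartheta)=\sum_{m=0}^{2n}E_\delta\bigl(\partial_\vartheta\log p_\delta(m)\bigr)^2.$$
A monomial contributes to the score at $\vartheta=0$ only if it is linear in the distinguished coupling of one network $A$ and free of the other distinguished couplings. By Lemma 4(ii), it is then $\Delta_A$ times a product of squares. So Lemma 4 and Cauchy's estimates give
$$\partial_\vartheta\log p_\delta(m)=D(m)+O(\eta^2)+O_\eta(|\vartheta|),$$
uniformly in the spins and in $m>2\operatorname{diam}S+1$. The earlier scores are bounded.

The variable $D(m)$ involves a bounded number of consecutive times. By stationarity, $E_\delta D(m)^2$ depends only on the parity of $m$, and it tends to $E_0D(m)^2$ as $\delta\to0$. Now let $n\to\infty$, then shrink the prior to $0$, and finally let $\eta\to0$. □

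## 4 Minimax estimators

We now compare the bounds of Sections 2 and 3. Let $\mathcal P_\gamma$ be the class of nearest neighbor fields on $[-1,1]^S$ with a Lebesgue density and with $\gamma(\pi)\le\gamma$. The spins are the signs. For a given set $A$, write
$$\mathcal R(T_n)=\sup_{\pi\in\mathcal P_\gamma}nE(T_n-\theta_A(\pi))^2.$$

First let $A=\{s,t\}$, and number the elements of $H_A$ by $j=0,\dots,r$, where $h_t-h_s=2j-r$. Put $\alpha=\lambda/(1-\lambda)$. For $r\ge3$, let $w^*$ be the weights proportional to
$$W=\bigl((1+\alpha)^2,\ 1-\alpha^2,\ 1,\ \dots,\ 1,\ 1-\alpha^2,\ (1+\alpha)^2\bigr).$$
The entries of $W$ add up to $r+1+4\alpha=r-1+2\tau$.

**Theorem 1** *Let $s$ and $t$ be at distance $r\ge1$. Every sequence of estimators of the covariance of $y_s$ and $y_t$ satisfies*
$$\liminf_{n\to\infty}\mathcal R(T_n)\ge\frac{\tau^2}{r-1+2\tau}.$$
*For $r\ge3$,*
$$\limsup_{n\to\infty}\mathcal R(T_n^{w^*})\le\frac{\tau^2}{r-1+2\tau}+Ce^{-cr}.$$

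**Proof** For the lower bound take $\mathcal A=\{A\}$, $u_A=1$ and $g<\gamma$. By continuity, $\gamma(\nu_\delta)<\gamma$ for small $\delta$. By (3.1), $\theta_A=\vartheta$.

The terms of (3.2) are orthogonal under $E_0$. Indeed, a tight site sits at time $m-r$, the earliest possible. So at a site where two terms differ, the later factor is an innovation and is orthogonal to the earlier one. Of the $r+1$ terms in $D_A(m)$ and $D_A(m+1)$, two have a tight site and variance $1/\tau_g$. The others have variance $1/\tau_g^2$. Thus
$$J=(r-1+2\tau_g)/\tau_g^2.$$
Apply Proposition 2 and let $g\uparrow\gamma$.

For the upper bound, write $Q(w)=\sum_{j,l}w_jw_l\kappa(j-l)$ with $\kappa=\rho_s*\rho_t$. By (2.2),
$$0\le\kappa(j)\le K(j):=\sum_i\lambda^{|i|}\lambda^{|j-i|}=\lambda^{|j|}(|j|+K_0),\qquad K_0=\frac{1+\lambda^2}{1-\lambda^2}.$$
For $|i|\le r$ we have $\sum_jW_jW_{j+i}\ge r-|i|-C$. So the coefficient of $\kappa(i)$ in $Q(w^*)$ can be negative only for $|i|>r-C$, where $K(i)$ is exponentially small. Therefore
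$$Q(w^*)\le\sum_{j,l}w_j^*w_l^*K(j-l)+Ce^{-cr}. \tag{4.1}$$

The formula $K(j)=\lambda^j(j+K_0)$ holds for all $j\ge-1$. Summing the geometric series gives, for $j\ge0$,
$$\sum_{l\ge1}K(j+l)=\lambda^j\bigl(\alpha(j+K_0)+\alpha(1+\alpha)\bigr)=(W_0-1)K(j)+(W_1-1)K(j-1).$$
Hence the corrections at the left end of $W$ exactly replace the missing lags $l<0$. By symmetry, those at the right end replace the lags $l>r$. It follows that
$$\sum_{l=0}^rW_lK(j-l)=\sum_{l\in\mathbb Z}K(l)=\tau^2,\qquad j=0,\dots,r.$$
The double sum in (4.1) is thus $\tau^2/(r-1+2\tau)$. Since $\|w^*\|_1\le C$, Proposition 1 completes the proof. □

**Remark** The lower bound holds for every deterministic sweep that visits each site once. For two spins, the interaction graph of the signs of $\nu_\delta$ is a forest. On a forest we can choose times $h$ of the right parity that increase by one along each edge, from the sign visited first to the sign visited second. By Lemma 1, applied to each tree, and by the update rule, the configurations $X(h+2i)$ form the stationary sampler with the given order. So its spins over $n$ sweeps can be read from the spins of $n+O(1)$ checkerboard sweeps. The reduction to spins in Proposition 2 does not depend on the order.

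**Remark** The continuous state space serves only to hide the wire. Let $r\ge3$, and let $s$ and $t$ each have at least two neighbors. Then the wire and the partners of $s$ and $t$ can be put on distinct sites, where they form an Ising chain. So the lower bound also holds over the Ising models with arbitrary couplings and $\gamma(\pi)\le\gamma$, for estimators that use only the trajectories at $s$ and $t$. We make no such claim for unrestricted estimators on a fixed finite state space. There one could fit the whole model, although evaluating the covariance under the fitted field is the original problem again.

Equal weights require no knowledge of $\gamma$. They are optimal to first order for any number of well separated sites.

**Theorem 2** *Let $|A|=k\ge2$. Every sequence of estimators of $\theta_A$ satisfies*
$$\liminf_{n\to\infty}\mathcal R(T_n)\ge\frac{\tau^k}{N_A}\Bigl(1+\frac Cr\Bigr)^{-1},$$
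*while*
$$\limsup_{n\to\infty}\mathcal R(T_n^{\rm eq})\le\frac{\tau^k}{N_A}+CRe^{-cr}.$$
*For fixed $k$ and $\gamma$, the ratio of the two bounds tends to one as $r\to\infty$ with $\log R=o(r)$.*

**Proof** The upper bound follows from Proposition 1 and (2.4). For the lower bound take $\mathcal A=\{A\}$, $u_A=1$ and $g<\gamma$, so that $\theta_A=\vartheta$. The terms of (3.2) without a tight site are mutually orthogonal, with variance $\tau_g^{-k}$. For arbitrary admissible $h,h'$, the expansion $Y_a(j)=(1+\mu)\sum_{i\ge0}\mu^i\xi_a(j-2i)$ gives
$$|E_0\zeta_a(h)\zeta_a(h')|\le\mu^{|h_a-h_a'|/2}.$$
The sites are independent under $E_0$, so the covariances of one term with all terms add up to at most $\tau_g^k$. Hence
$$J\le N_A\tau_g^{-k}+2N_A'\tau_g^k.$$
Apply Proposition 2 and Lemma 3, and let $g\uparrow\gamma$. The last assertion follows from $N_A\le(R+1)^{k-1}$. □

Near independence no separation is needed, and we can treat all functions of the spins. Let $\mathcal U_\varepsilon$ be the class of nearest neighbor fields on $[-1,1]^S$ whose density relative to the uniform law lies between $1-\varepsilon$ and $1+\varepsilon$. Expand $f=\sum_Af_Ay_A$, put $n'=n-\operatorname{diam}S$, and define
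$$V_nf=f_\emptyset+\sum_{A\ne\emptyset}\frac{f_A}{n'N_A}\sum_{h\in H_A}\sum_{i=0}^{n'-1}\prod_{a\in A}Y_a(h_a+2i).$$
By Lemma 1, $V_nf$ is unbiased for $\pi f$ under every nearest neighbor field.

**Theorem 3** *For every function $f$ of the spins,*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\pi\in\mathcal U_\varepsilon}nE(T_n-\pi f)^2=\sum_{A\ne\emptyset}\frac{f_A^2}{N_A}.$$
*This value is attained by $V_nf$. It is attained by $G_nf$ if and only if $f$ is a nearest neighbor function, $f=\sum_{\langle s,t\rangle}f_{st}(y_s,y_t)$.*

**Proof** We may assume that $f$ is not constant. Take $g=0$, let $\mathcal A$ consist of all nonempty sets, and put $u_A=f_A/N_A$. The lifts lie in $\mathcal U_\varepsilon$ for small $\delta$. Under $E_0$ the spins at different points are independent and uniform, so all terms of all the $D_A$ are orthonormal. Hence $J=\sum u_A^2N_A$, while $\dot\theta=\sum u_Af_A$ by (3.1). Proposition 2 gives the lower bound.

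By the same orthogonality, $V_nf$ has asymptotic variance $\sum f_A^2/N_A$ under the uniform law. On $\mathcal U_\varepsilon$, the joint density of the two halves relative to the product of their marginals is $1+O(\varepsilon)$, so $\gamma(\pi)=O(\varepsilon)$. By (2.1), the covariance series of $V_nf$ is then uniformly summable. Each of its terms tends uniformly to its value under the uniform law as $\varepsilon\to0$. This proves the upper bound.

The same argument applies to $G_nf$, with $1/N_A$ replaced by $1/2$ if $A$ contains sites of both parities, and by $1$ otherwise. For a site or an edge these values equal $1/N_A$. Any other $A$ has diameter at least two, so $N_A\ge3$ by Lemma 3. □

Greenwood et al. (1996) expected that, for nearest neighbor functions, averaging more often within a sweep would not improve on $G_nf$. Theorem 3 shows that in the limit of independent uniform sites no estimator improves on it in the minimax sense, and that this holds for no other function of the spins.

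## 5 Homogeneous fields and the Ising model

For a homogeneous field one would also average over translations, obtaining the symmetrized estimator $\overline G_nf$ of Greenwood et al. (1996). We check that the gain of order $r$ survives this step.

Let $S$ be the $L\times L$ torus with $L$ even, and let $f=y_0y_t$ with $r=r_{0t}$. Let $\overline V_nf$ be the mean of $Y_s(m)Y_{s+t}(m+j)$ over all points $(s,m)$ with $r\le m\le2n-r$ and all lags $j=-r,-r+2,\dots,r$.

**Proposition 3** *Let $\pi$ be a translation invariant nearest neighbor field with $\pi y_0=0$ and $\gamma(\pi)\le\gamma$, and let $1\le r\le L/4$. Then $\overline V_nf$ is unbiased, and*
$$\lim_{n\to\infty}nL^2\operatorname{var}\overline V_nf\le\frac Cr,\qquad \lim_{n\to\infty}nL^2\operatorname{var}\overline G_nf\ge\frac12-Ce^{-cr}.$$

**Proof** Unbiasedness follows from Lemma 1. The points $p=(s,m)$ form a group, and the spin process $Y_p$ is invariant under its translations. Put $\Gamma(p)=EY_0Y_p$. For convex weights $w_j$ on the lags, the limit in question is
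$$\sum_{j,l}w_jw_l\sum_p\Bigl\{\Gamma(p)\Gamma(p+(0,l-j))+\Gamma(p+(t,l))\Gamma(p-(t,j))+\kappa_4\Bigr\},$$
where $\kappa_4$ is the joint cumulant of the spins at $0$, $(t,j)$, $p$ and $p+(t,l)$.

By Lemma 2, $|\Gamma(p)|\le Ce^{-c|p|}$, with $|p|$ the distance from $0$. Since $2t$ is at distance $2r$ from $0$, the second terms add up to $O(e^{-cr})$. The four points of $\kappa_4$ can be split into two groups at distance at least $\max(r,|p|)/3$. Cumulants vanish across independent groups, so Lemma 2 gives $|\kappa_4|\le Ce^{-c\max(r,|p|)}$. These terms also add up to $O(e^{-cr})$.

The first terms add up to
$$\sum_p\Bigl(\sum_jw_j\Gamma(p+(0,j-r))\Bigr)^2.$$
For equal weights this is at most $(\sum_p|\Gamma(p)|)^2/(r+1)$, by Young's inequality. The estimator $\overline G_nf$ uses the lag $0$ if $r$ is even, and the lags $\pm1$ with weights $1/2$ if $r$ is odd. Since $\Gamma(0)=1$ and $\Gamma((0,\pm2))\ge0$, the sum is then at least $1/2$. □

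**Ising model** Consider the ferromagnetic Ising model without external field on the $L\times L$ square with free boundary, at any inverse temperature $\beta$ below the critical value. Blanca et al. (2017, Theorem 1.2 and Remark 2) show that the heat bath dynamics which picks one of two covering blocks at random has a spectral gap bounded below uniformly in $L$. For the even and odd blocks this gap is $(1-\gamma(\pi))/2$. Hence $\gamma(\pi)\le\gamma<1$, with $\gamma$ depending only on $\beta$.

The spins have mean zero, so $\theta_{\{s,t\}}=\pi f$ for $f=y_sy_t$, and the centering in $T_n^w$ has no asymptotic effect. By Proposition 1, (2.4) and (2.5), the asymptotic variance of $T_n^{\rm eq}$ is at most $\tau^2/(r+1)+Ce^{-cr}$, while that of $G_nf$ is at least $1/2-Ce^{-cr}$. Throughout the high temperature phase, the variance reduction therefore tends to 100% as the distance grows, uniformly in the size of the lattice. Table 1 gives the values at $\beta=0$.

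Table 1. Asymptotic variances for $f=y_sy_t$ at $\beta=0$, computed as in the proof of Theorem 3.

| $r$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $G_nf$ | 1/2 | 1 | 1/2 | 1 | 1/2 | 1 | 1 |
| $T_n^{\rm eq}$ | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/11 | 1/21 |
| reduction | 0% | 67% | 50% | 80% | 67% | 91% | 95% |
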